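# The cost of matrix-free non-convex multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with $A$ and $A^\top$ are needed to approximately minimize the $\ell_q$–$\ell_2$ multi-penalty functional, $0<q<1$. We assume that $A\in\mathbb R^{m\times n}$ has the restricted isometry property, that $\|A\|^2\le L=50n/m$, and that the $\ell_q$-penalized component of a minimizer is $s$-sparse. Let $\kappa=1+L/\beta$, where $\beta$ weights the $\ell_2$ penalty. For large $s$ and $\kappa$, and $Cs\log(en/s)\le m\le s(n/s)^{1/3}$, the worst-case number of products for a constant-factor approximation is of order
$$\min\{m,\ \sqrt\kappa\, s\log(en/s)\}.$$
The lower bound holds for all adaptive randomized algorithms. The upper bound counts products only, not arithmetic. For $\beta\le1$ the order is $m$, the cost of reading the whole matrix. We also show that, for a small isometry constant and up to a small additive error, the best approximation ratio attainable without the factor $s$ is of order $\kappa^{(1-q)/(2-q)}$.

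## 1 Introduction

A sparse signal $u^\dagger\in\mathbb R^n$ that is perturbed both before and after it is measured produces data
$$y=A(u^\dagger+v)+\xi,\qquad A\in\mathbb R^{m\times n}.$$
For $m\ll n$ the matrix amplifies the perturbation $v$, an effect called noise folding [1]. Multi-penalty regularization [11, 17] treats $v$ as a second unknown and minimizes
$$\mathcal T(u,v)=\frac12\|A(u+v)-y\|_2^2+\frac\alpha q\|u\|_q^q+\frac\beta2\|v\|_2^2,\qquad \alpha,\beta>0,\quad 0<q\le1. \tag{1}$$

Kereta, Maly and Naumova [14] compare two single-penalty reductions of (1). The augmented formulation eliminates $v$, at the price of forming $B_\beta=(\mathrm{Id}+AA^\top/\beta)^{-1/2}A$. The infimal convolution formulation works with $u+v$ and is matrix-free: each step uses one product with $A$ and one with $A^\top$. They give conditions under which the resulting iterations eventually converge linearly to a stationary point.

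These results leave open how good that point is. One might hope that the restricted isometry property (RIP), together with momentum, continuation or a careful initialization, yields a cheap matrix-free method that comes close to the minimum of (1). We determine how far such an improvement can go.

### 1.1 Contribution

In the parameter range stated in the abstract, we show that approximating the minimum within any fixed factor takes order $\min\{m,\sqrt\kappa\,s\log(en/s)\}$ products in the worst case (Theorems 2.3 and 2.6). Thus the cost $\sqrt\kappa$ of eliminating $v$ and the entropy of the support multiply. The lower bound holds for every fixed RIP constant, however small.

The factor $s$ persists for approximation ratios up to a small multiple of $\kappa^{(1-q)/(2-q)}$. If the RIP constant is at most $1/10$ and a small additive error is allowed, it disappears at a large multiple of this value (Theorem 2.7). In particular, a constant ratio is then cheap if $q=1$ or if $\beta\ge L$. The obstruction comes from combining non-convexity with the second penalty.

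### 1.2 Related Work

Randomized algorithms need order $\sqrt\kappa\log(1/\varepsilon)$ products to solve positive definite systems of condition number $\kappa$. This was proved in [9], following [3]; see also [20]. These bounds involve no sparsity. Our Lemma A.3 uses the idea from [3] that a Wishart matrix stays hidden after adaptive queries. Truncated likelihood ratios for adaptively queried spiked matrices appear in [21].

Oblivious sketches for sparse regression need order $s\log(n/s)$ rows at constant accuracy [16]. Theorem 2.6 combines such a sketch with Chebyshev approximation. Sketching lower bounds do not cover adaptive products from both sides, and they do not give the factor $\sqrt\kappa$.

For general matrices, $\ell_q$-regularized least squares is NP-hard [6]. The role of the restricted condition number in sparse least squares is studied in [15]. Negatively spiked Gaussian matrices, which we also use, give conditional running-time lower bounds for sparse regression in [4, 13]. Our bound is unconditional, counts products, and holds for RIP matrices. We know of no earlier query lower bound for (1).

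### 1.3 Notation

We write $\|M\|$ for the spectral norm and $M^+$ for the pseudoinverse. A subscript $J$ restricts a vector to the entries, or a matrix to the columns, in $J$. The standard basis vectors are $e_i$, and $e_I=|I|^{-1/2}\sum_{i\in I}e_i$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. From here on, an unadorned $C$ is an absolute constant that may change between occurrences. We set
$$\Psi(u)=\frac\alpha q\|u\|_q^q,\qquad \mathcal T^\star=\min\mathcal T,\qquad \kappa=1+\frac L\beta,\qquad \theta=\frac{1-q}{2-q}.$$

## 2 Main Results

Fix $s\le m\le n$ and $q,\beta,L$, and let $\delta\in(0,1)$. We first specify the instances and the algorithms.

**Definition 2.1.** An instance $(A,y,\alpha)$ is *admissible* if

1. $A$ has the RIP of order $3s$ with constant $\delta$, that is, $(1-\delta)\|x\|_2\le\|Ax\|_2\le(1+\delta)\|x\|_2$ for all $3s$-sparse $x$;
2. $\|A\|^2\le L$;
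3. $\mathcal T$ has a global minimizer $(u^\star,v^\star)$ with $s$-sparse $u^\star$.

**Definition 2.2.** A *matrix-free algorithm* knows $y$ and all parameters, and accesses $A$ only through products $Ax$ and $A^\top r$. It may be adaptive and randomized, and all other computation is free. A *$(\Gamma,\varepsilon)$-solution* is a pair with
$$\mathcal T(u,v)\le\Gamma\,\mathcal T^\star+\varepsilon\|y\|_2^2 .$$

We use the identity behind the augmented formulation [11, 14]:
$$\min_v\ \|Av-r\|_2^2+\beta\|v\|_2^2=r^\top W^{-1}r,\qquad W=\mathrm{Id}+AA^\top/\beta. \tag{2}$$
The exponent $\theta$ enters through Hölder's inequality,
$$\|x\|_1\le(\|x\|_q^q)^{1-\theta}(\|x\|_2^2)^{\theta}. \tag{3}$$

### 2.1 Lower Bound

The RIP forces $\|A\|^2\ge(1-\delta)^2n/m$, so the value of $L$ below has the smallest possible order. The proof is in Section A.1.

**Theorem 2.3.** *Let $q,\delta\in(0,1)$. There is $c_0=c_0(q,\delta)>0$ such that for every $\Gamma\ge1$ there are $c_*,C_*,\varepsilon>0$, depending only on $q,\delta,\Gamma$, with the following property. Let $L=50n/m$ and assume*
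$$s\ge C_*,\qquad C_*s\log(en/s)\le m\le s(n/s)^{1/3},\qquad \Gamma\le c_0\kappa^\theta. \tag{4}$$
*Then any matrix-free algorithm that returns a $(\Gamma,\varepsilon)$-solution with probability at least $1/2$ on every admissible instance uses, in the worst case, at least*
$$c_*\min\{m,\ \sqrt\kappa\,s\log(en/s)\}$$
*products.*

**Remark 2.4.** If $\beta\le1$, then (4) gives $\sqrt\kappa\ge\sqrt{n/m}\ge m/s$. The bound is then $c_*m$, and the last condition in (4) is automatic for large $C_*$. For dense $A$, these products take order $m^2n$ operations, as does forming $B_\beta$ by classical linear algebra. Hence no matrix-free variant of the infimal convolution method can keep its cost advantage and also guarantee a constant approximation ratio in this range.

The hard instances hide a sparse vector in the left kernel of a nearly square Gaussian matrix. Let $N=tD$ and split $\{1,\dots,N\}$ into $t$ blocks of size $D$. Form $I$ by choosing one index from each block, uniformly and independently. Let $Z\in\mathbb R^{d\times(d-k)}$ and $G^0\in\mathbb R^{d\times N}$ be standard Gaussian, with $I,Z,G^0$ independent. Let the columns of $H\in\mathbb R^{d\times k}$ be an orthonormal basis of $\ker Z^\top$, chosen as a function of $Z$. For $a\in(0,1)$ put
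$$G=G^0-(1-\sqrt a)\,HH^\top G^0e_Ie_I^\top. \tag{5}$$

Thus $H^\top G$ is unusually small on $e_I$. Although this matrix has only $k$ rows, finding $I$ takes order $d$ products.

**Proposition 2.5.** *For $a\in(0,1)$ and $K\ge1$ there are $c',C'>0$ with the following property. Assume*
$$t,D\ge C',\qquad 1\le k\le Kt\log D,\qquad 2k\le d\le tD^{0.6}.$$
*Suppose an algorithm runs for $Q\le c'd$ adaptive rounds. In each round it chooses $r,w,x$ and receives $Z^\top r$, $G^\top r$, $Zw$ and $Gx$. Then its output $\hat x$ satisfies*
$$\mathbb P\big(\langle\hat x,e_I\rangle^2>\tfrac14\|\hat x\|_2^2\big)\le\tfrac1{10}.$$

The proof is in Section A.2.

### 2.2 Matching Upper Bound

The number of products in Theorem 2.3 has the right order for every fixed $\Gamma>1$.

**Theorem 2.6.** *Let $0<q\le1$ and $\varepsilon\in(0,1)$. On admissible instances, a matrix-free algorithm finds a $(1+\varepsilon,0)$-solution with probability at least $9/10$ using at most*
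$$\min\{m,\ C\varepsilon^{-2}\log(2/\varepsilon)\sqrt\kappa\,s\log(en/s)\}$$
*products.*

The algorithm, given in Section A.3, searches over all supports. It establishes the query complexity and is not meant for practical use.

### 2.3 Approximation Threshold

The restriction $\Gamma\le c_0\kappa^\theta$ in Theorem 2.3 is also sharp up to a constant.

**Theorem 2.7.** *Let $0<q\le1$, $\delta\le1/10$ and $\varepsilon\in(0,1)$. On admissible instances, a matrix-free algorithm finds a $(C\kappa^\theta,\varepsilon)$-solution with probability at least $9/10$ using at most*
$$C\big(\sqrt{\kappa\log(en/s)}+\log(2/\varepsilon)\big)$$
*products. If $q=1$, then $C\sqrt{\kappa\log(en/s)/\varepsilon}$ products suffice for a $(1,\varepsilon)$-solution.*

This algorithm needs no search over supports. It consists of hard thresholding, a convex correction and randomized rounding; see Section A.4. For $q=1/2$, the exponent used in the experiments of [14], the threshold ratio is of order $\kappa^{1/3}$.

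## 3 Discussion

The infimal convolution formulation avoids the preprocessing that the augmented formulation needs. In the range (4) with $\beta\le1$, this saving cannot be combined with a worst-case guarantee of near-optimality. There is no conflict with the local rates of [14], which concern convergence to a stationary point. Nor do we claim that forming $B_\beta$ makes global minimization easy.

Three questions remain. First, the upper bound on $m$ in (4) comes from the construction, and we do not know the complexity for larger $m$. Second, we have not optimized how $c_*$ depends on $\Gamma$, so the full trade-off between ratio and cost is open. Third, our matrices are designed to be hard, and independent Gaussian measurements may allow cheaper methods.

## Appendix A Proofs

### A.1 Proof of Theorem 2.3

**Parameters.** Let $C_1\ge1$ be the absolute constant of Lemma A.1 below. Put
$$\ell=n/m,\qquad E=(C_1+1)\Gamma,\qquad c_q=C_1^{-1}\big(q(1-q)/C_1\big)^{1-2\theta}.$$
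Define $a\in(0,1)$ by $Ea^\theta=c_q/100$, and set $\varepsilon=a$ and $\omega=\beta/(a\ell)$. Choose an integer $R\ge1$ with $R^{1/2-1/q}E^{1/q}\le\sqrt{Ea}$. Finally, let
$$t=\lfloor c_qa^{1-2\theta}s\rfloor,\quad D=\lfloor a\ell\rfloor,\quad k=\lfloor Kt\log D\rfloor,\quad d=\big\lfloor\min\{(\delta/100)^2m,\ k/\sqrt\omega\}\big\rfloor .$$
We take $K$ large in terms of $q,\Gamma$, and then $C_*$ large in terms of $q,\delta,\Gamma,K$.

We have $\omega=50/(a(\kappa-1))$, and $a$ is a $q$-dependent multiple of $\Gamma^{-1/\theta}$. So a small $c_0(q,\delta)$ ensures $\omega^{1/4}\le\delta/100$. By (4), $n/s$ is large, $\ell\ge(n/s)^{2/3}$ and $m\le s\sqrt\ell$. Consequently
$$50Eas\le t\le s,\qquad \tfrac12\log\tfrac{en}s\le\log D\le\log\tfrac{en}s,\qquad 2k\le d\le tD^{0.6},\qquad N\le\tfrac n{50}. \tag{6}$$
In particular, Proposition 2.5 applies.

**The instance.** The singular values of a standard Gaussian $p\times p'$ matrix lie between $|\sqrt p-\sqrt{p'}|-\tau$ and $\sqrt p+\sqrt{p'}+\tau$ with probability at least $1-2e^{-\tau^2/2}$ [10, Chapter 9]. We combine this with union bounds over supports.

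Let $J=\{1,\dots,N\}$. Drawing independent $\mathcal N(0,1/m)$ entries shows that there is a matrix $\Omega\in\mathbb R^{(m-k-1)\times n}$, with first $d-k$ rows $\Omega_1$ and remaining rows $\Omega_2$, such that

- $\|\Omega\|\le2\sqrt\ell$ and $\Omega_{J^c}\Omega_{J^c}^\top\succeq(\ell/4)\mathrm{Id}$;
- $\Omega_2$ has the RIP of order $3s$ with constant $\delta/2$;
- $\|\Omega_1x\|_2\le(\delta/50)\|x\|_2$ for all $3s$-sparse $x$.

Fix such an $\Omega$. With $Z,G$ as in (5), define
$$Ax=\begin{pmatrix}\sqrt{\omega/s}\,\sum_{i\in J}x_i\\[2pt] d^{-1/2}Z\Omega_1x+\sqrt{\omega/k}\,Gx_J\\[2pt] \Omega_2x\end{pmatrix},\qquad y=\begin{pmatrix}t\sqrt{\omega/s}\\0\\0\end{pmatrix},\qquad \alpha=qa\omega. \tag{7}$$
Note that $y$ and $\alpha$ are deterministic. Put
$$Y^0=k^{-1/2}H^\top G^0,\qquad Y=k^{-1/2}H^\top G=Y^0\big(\mathrm{Id}-(1-\sqrt a)e_Ie_I^\top\big).$$

Let $\mathcal E$ be the event that the following hold:

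- (E1) $\|Z\|\le3\sqrt d$, $\|G^0\|\le3\sqrt N$, and $\|G^0x\|_2\le2\sqrt d\|x\|_2$ for all $3s$-sparse $x$.
- (E2) $Y^0$ has the RIP of order $(R+1)t$ with constant $1/2$.
- (E3) $\|Z^+Gx\|_2\le C\sqrt{d/k}$ for $x\in\{e_I,e_1,\dots,e_N\}$.

For large $K$, (E1) and (E2) hold with probability at least $0.99$ by the singular value bound. For (E3), note that $Z^+G=Z^+G^0$. By [12, Proposition 10.2],
$$\mathbb E\|Z^+\|_F^2=\frac{d-k}{k-1},\qquad \mathbb E\|Z^+\|\le \frac{e\sqrt d}k.$$
Given $Z$ and a unit vector $x$, Gaussian concentration yields $\|Z^+G^0x\|_2\le\|Z^+\|_F+\sqrt k\|Z^+\|$ except with probability $e^{-k/2}$. Markov's inequality and a union bound now give $\mathbb P(\mathcal E)\ge0.9$.

**Lemma A.1.** *There is an absolute constant $C_1$ such that, on $\mathcal E$, the instance (7) is admissible and $\mathcal T^\star\le C_1a\omega t$.*

*Proof.* By (5) and (E1), $\|G\|\le6\sqrt N$, and $\|Gx\|_2\le4\sqrt d\|x\|_2$ for $3s$-sparse $x$. Since $k,s\ge t$,
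$$\|A\|\le3\|\Omega\|+7\sqrt{\omega D}\le7\sqrt\ell\le\sqrt L.$$
For a $3s$-sparse unit vector, the first two blocks of $Ax$ have norm at most
$$\sqrt{3\omega}+3\delta/50+4\omega^{1/4}\le\delta/2.$$
So $A$ has the required RIP.

Let $x\in\{e_I,e_1,\dots,e_n\}\subset\mathbb R^n$. Let $z$ be the minimum-norm vector supported on $J^c$ with
$$\Omega_1(x+z)=-\sqrt{\omega d/k}\;Z^+Gx_J,\qquad \Omega_2(x+z)=0.$$
By (E3) and $\sqrt\omega\,d\le k$ we have $\|z\|_2\le C/\sqrt\ell$. Since $\mathrm{Id}-ZZ^+=HH^\top$,
$$A(x+z)=\Big(\sqrt{\omega/s}\sum_{i\in J}x_i,\ \ \sqrt\omega\,HYx_J,\ \ 0\Big),\qquad \beta\|z\|_2^2\le Ca\omega. \tag{8}$$

By (E2), $\|Ye_I\|_2\le\frac32\sqrt a$ and $\|Ye_i\|_2\le\frac32$ for $i\in J$. For $x=e_I$, the pair $\sqrt t\,(x,z)$ fits the first datum exactly. For $x=e_i$, we combine (8) with (2). This gives, for an absolute $C_1$,
$$\mathcal T^\star\le C_1a\omega t,\qquad \|B_\beta e_i\|_2^2\le C_1\omega\quad(1\le i\le n).$$

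By coercivity a global minimizer exists, and by (2) its component $u^\star$ minimizes $\frac12\|B_\beta u-W^{-1/2}y\|_2^2+\Psi(u)$. As in [7], we use that the second derivative in a non-zero coordinate is non-negative. It follows that
$$|u_i^\star|^{2-q}\ge q(1-q)a/C_1\qquad\text{whenever }u_i^\star\ne0.$$
Also $\|u^\star\|_q^q\le C_1t$ and $q/(2-q)=1-2\theta$. Hence $u^\star$ has at most $t/(c_qa^{1-2\theta})\le s$ non-zero entries. ∎

**Lemma A.2.** *On $\mathcal E$, every pair with $\mathcal T(u,v)\le Ea\omega t$ satisfies $\langle u_J,e_I\rangle^2>\frac14\|u_J\|_2^2$.*

*Proof.* Put $x=u_J$. The two penalties give $\|x\|_q^q\le Et$ and $\|v\|_2^2\le2Et/\ell$. The first residual and (6) give
$$\Big|\sum_{i\in J}(u_i+v_i)-t\Big|\le\sqrt{2Eats}\le\frac t5.$$
Moreover $|\sum_{i\in J}v_i|\le\sqrt N\|v\|_2\le t\sqrt{2Ea}\le t/5$. Thus $\|x\|_1\ge3t/5$.

Multiplying the second residual block by $H^\top$ shows that $\|Y(u+v)_J\|_2\le\sqrt{2Eat}$. Since $\|Y\|\le6\sqrt D$, we obtain $\|Yx\|_2\le10\sqrt{Eat}$.

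Suppose the conclusion fails. Then $z=x-(1-\sqrt a)\langle x,e_I\rangle e_I$ satisfies $\|z\|_2\ge\frac12\|x\|_2$ and $Y^0z=Yx$, and it agrees with $x$ outside $I$. As in [5], split $J\setminus I$ into sets $T_1,T_2,\dots$ of size $Rt$, the last possibly smaller, in order of decreasing $|x_i|$. Then
$$\Delta:=\sum_{j\ge2}\|x_{T_j}\|_2\le(Rt)^{1/2-1/q}\|x\|_q\le\sqrt{Eat}.$$
By (E2),
$$\|z\|_2\le\|z_{I\cup T_1}\|_2+\Delta\le2\|Yx\|_2+4\Delta\le24\sqrt{Eat}.$$
So $\|x\|_2\le48\sqrt{Eat}$. Now (3) and $\theta<1/2$ give $\|x\|_1\le48Ea^\theta t\le0.48\,t$, a contradiction. ∎

*Proof of Theorem 2.3.* Since $\|y\|_2^2\le\omega t$, every $(\Gamma,\varepsilon)$-solution has value at most $Ea\omega t$ on $\mathcal E$. By the two lemmas, an algorithm as in the theorem returns $u$ with $\langle u_J,e_I\rangle^2>\frac14\|u_J\|_2^2$ with probability at least $0.45$.

Each product with $A$ or $A^\top$ can be simulated by one round of Proposition 2.5. The algorithm therefore needs more than $c'd$ products. By the definitions of $d,k,\omega$ and by (6), this is at least $c_*\min\{m,\sqrt\kappa\,s\log(en/s)\}$. ∎

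### A.2 Proof of Proposition 2.5

After conditioning on its random seed, we may assume that the algorithm is deterministic. By Gram–Schmidt, we may assume that its left queries $r_1,\dots,r_Q$ are orthonormal.

We use a standard fact, proved by induction on the number of queries. Given adaptively chosen linear measurements of a standard Gaussian matrix, its component orthogonal to the measured directions is still standard Gaussian.

The first lemma shows that a new left query sees hardly more of $\ker Z^\top$ than a random vector does, even when $Q\gg k$.

**Lemma A.3.** *Let $1\le k\le d/2$ and $Q\le d/8$. Suppose that an algorithm learns about $Z$ only through at most $Q$ products from each side, and that its left queries $r_j$ are orthonormal. Then for every $j$ and $\tau>1$,*
$$\mathbb P\big(\|H^\top r_j\|_2^2>2\tau k/d\big)\le(\tau e^{1-\tau})^{k/2}.$$

*Proof.* Condition on the history before $r_j$ is answered, and also reveal $Z(Z^\top r_i)$ for $i<j$. Let $\mathcal R$ be the span of all right queries so far, including these. Its dimension $p$ is at most $d/4$.

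Choose an orthonormal basis of $\mathbb R^d$ that begins with $r_1,\dots,r_j$, and one of $\mathbb R^{d-k}$ that begins with a basis of $\mathcal R$. In these bases the first $p$ columns of $Z$ are known. The first $j-1$ rows vanish outside these columns, and all remaining entries are independent standard Gaussians.

Write row $j$ as $z=(z_1,z_2)$ and the other rows as $\bar Z=(Z_1,Z_2)$, splitting after column $p$. Almost surely $Z$ has full column rank. If $\bar Z$ does not, then $r_j\in\operatorname{range}Z$ and $H^\top r_j=0$. So we may assume that the known matrix $Z_1$ has rank $p$, and restrict to the event that $\bar Z$ has full column rank.

The Sherman–Morrison formula and block inversion give
$$\|H^\top r_j\|_2^2=\frac1{1+z^\top(\bar Z^\top\bar Z)^{-1}z}\le\frac1{1+(z_2-b)^\top\Sigma^{-1}(z_2-b)}.$$
Here $b=Z_2^\top Z_1(Z_1^\top Z_1)^{-1}z_1$ and $\Sigma=Z_2^\top PZ_2$, where $P$ projects onto $(\operatorname{range}Z_1)^\perp$. Both $b$ and $\Sigma$ are independent of $z_2$.

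The principal submatrix of $P$ corresponding to the Gaussian rows of $Z_2$ is known, lies between $0$ and $\mathrm{Id}$, and has rank at most $d-1-p$. After adding independent terms if necessary, we therefore have $\Sigma\preceq V$. Here $V$ is a standard Wishart matrix of size $d-k-p$ with $d-1-p$ degrees of freedom, independent of $z_2$.

By Anderson's inequality [2], translating a centred ellipsoid does not increase its Gaussian measure. Hence $\|H^\top r_j\|_2^2$ is stochastically dominated by $(1+z_2^\top V^{-1}z_2)^{-1}$. By Hotelling's identity, $z_2^\top V^{-1}z_2$ has the law of a ratio $\chi^2_{d-k-p}/\chi^2_k$ of independent variables.

The dominating variable is thus distributed as the squared norm of $k$ coordinates of a uniform unit vector in $\mathbb R^{d-p}$. It exceeds $\tau k/(d-p)$ with probability at most $(\tau e^{1-\tau})^{k/2}$ [8, Lemma 2.2]. ∎

The second lemma shows that supports correlated with a common low-dimensional subspace must often overlap. Below, $I$ and $I'$ range over the sets with one index in each block.

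**Lemma A.4.** *Let $\eta\in(0,1)$, and let $t,D$ be large in terms of $\eta$. Let $P$ be an orthogonal projection on $\mathbb R^N$ of rank at most $tD^{0.6}$. If $\nu$ is a non-negative measure of mass $|\nu|$ on $\{I:\|Pe_I\|_2^2\ge\eta\}$, then*
$$\sum_{I,I'}\nu(I)\nu(I')D^{0.9|I\cap I'|}\ge\tfrac14D^{\eta t/40}|\nu|^2.$$

*Proof.* Let $F=\{i:\|Pe_i\|_2^2>D^{-0.05}\}$, so that $|F|\le tD^{0.65}$. One of the following two families carries half of the mass.

*Sets with $|I\cap F|\ge j:=\lceil\eta t/4\rceil$.* Classify them by a chosen $j$-subset of $I\cap F$. There are at most $(etD^{0.65}/j)^j\le D^{0.7j}$ classes, and two sets in one class share at least $j$ indices. By Cauchy–Schwarz, pairs within classes contribute at least $\frac14D^{0.2j}|\nu|^2$, which suffices.

*Sets with $|I\cap F|<\eta t/4$.* Let $w_I$ be $e_I$ with its entries in $F$ set to zero. Then $\|Pw_I\|_2\ge\sqrt\eta/2$.

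We apply Maurey's sampling argument [19]. Draw $h=\lceil\eta t/200\rceil$ independent uniform indices from $I$ and discard those in $F$. The sum of $(\sqrt t/h)Pe_i$ over the remaining indices has mean $Pw_I$ and total variance at most $(t/h)D^{-0.05}\le\eta/64$. So some sample yields a vector within $\sqrt\eta/8$ of $Pw_I$. Classify $I$ by such a sample. The number of classes is at most
$$\binom{N+h}h\le D^{2h}\le D^{\eta t/50}.$$

Within a class, the $\nu$-barycentre $\bar w$ of the vectors $w_I$ satisfies $\|\bar w\|_2\ge\|P\bar w\|_2\ge\sqrt\eta/4$. The mean of $|I\cap I'|$ over pairs in the class is therefore at least $t\|\bar w\|_2^2\ge\eta t/16$. By Jensen and Cauchy–Schwarz, pairs within classes contribute at least $\frac14D^{(0.9/16-1/50)\eta t}|\nu|^2$, which again suffices. ∎

*Proof of Proposition 2.5.* Set
$$\eta=10^{-3}a^2/K,\qquad B=10^{-3}a\,t\log D.$$
Let $P_j$ and $R_j$ project onto the spans of the first $j$ left and right queries to $G$, respectively. We count $\hat x$ as right query number $Q+1$.

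*Step 1: a second description of $G$.* Given $Z$ and $I$, the matrix $G$ is centred Gaussian. It has variance $a$ on the $k$-dimensional space $\{Hge_I^\top:g\in\mathbb R^k\}$ and variance $1$ on the orthogonal complement. We may thus realize it, with new independent standard Gaussian matrices $G_1,G_2$, as
$$G=\sqrt{1-a}\,G_1+\sqrt a\,X,\qquad X=G_2+S_I,$$
where
$$S_I=-\sqrt{\tfrac{1-a}a}\;\zeta_Ie_I^\top,\qquad \zeta_I=HH^\top G_1e_I.$$
Let $\mathbb P_0$ be the law obtained by replacing $S_I$ with zero. Under $\mathbb P_0$, $G$ is standard Gaussian and independent of $Z$. The law of $(Z,G)$ under $\mathbb P$ has density at most $a^{-k/2}$ with respect to its law under $\mathbb P_0$.

*Step 2: left queries.* Lemma A.3 applies under $\mathbb P_0$. Hence
$$\mathbb P\big(\|H^\top r_j\|_2^2>2\tau k/d\big)\le(a^{-1}\tau e^{1-\tau})^{k/2}.$$
This is at most $e^{-\tau/4}$ once $\tau$ is large in terms of $a$. Integrating gives $\mathbb E\|H^\top r_j\|_2^2\le C_ak/d$.

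Under $\mathbb P$, the component $H^\top G_1e_I$ cancels from $G$. It is therefore standard Gaussian and independent of $(Z,I,G)$, and so of all queries. Thus
$$\mathbb E\|P_Q\zeta_I\|_2^2=\sum_{j\le Q}\mathbb E\|H^\top r_j\|_2^2\le C_ac'k.$$
For small $c'$, Markov's inequality yields
$$\mathbb P(\|P_Q\zeta_I\|_2^2>B)\le1/20. \tag{9}$$

*Step 3: likelihood ratios.* Condition on $(Z,G_1)$. The first $j$ rounds then reveal exactly the orthogonal projection
$$\Pi_jX=P_jX+(\mathrm{Id}-P_j)XR_j.$$
For a fixed shift $S$ of $X$, the likelihood ratio of these rounds with respect to $\mathbb P_0$ is
$$\Lambda_j(S)=\exp\big(\langle\Pi_jS,X\rangle-\tfrac12\|\Pi_jS\|_F^2\big).$$
Indeed, this is the conditional expectation of $\exp(\langle S,X\rangle-\frac12\|S\|_F^2)$ given the history. It has conditional mean one given $(Z,G_1)$, and
$$\Lambda_j(S)\Lambda_j(S')=\Lambda_j(S+S')\exp\langle\Pi_jS,\Pi_jS'\rangle. \tag{10}$$

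For $0\le j\le Q$ define
$$\mathcal B_j=\big\{I:\ \|P_j\zeta_I\|_2^2\le B,\ \ \|R_je_I\|_2^2\le\eta<\|R_{j+1}e_I\|_2^2\big\}.$$
This family is determined by $(Z,G_1)$ and the first $j$ rounds. With $\nu_j(I)=D^{-t}\Lambda_j(S_I)$, we therefore have $\mathbb P(I\in\mathcal B_j)=\mathbb E_0\,\nu_j(\mathcal B_j)$.

*Step 4: pairs of supports.* Fix $I,I'$ and put $\rho=|I\cap I'|/t$. If both belong to $\mathcal B_j$, then
$$\begin{aligned}a\langle\Pi_jS_I,\Pi_jS_{I'}\rangle&\le|\zeta_I^\top P_j\zeta_{I'}|\,\rho+|\zeta_I^\top(\mathrm{Id}-P_j)\zeta_{I'}|\,|e_I^\top R_je_{I'}|\\&\le B\rho+\eta B+\eta|\zeta_I^\top\zeta_{I'}|.\end{aligned}$$
The last expression depends only on $(Z,G_1)$.

The variable $\zeta_I^\top\zeta_{I'}$ has the law of $\frac{1+\rho}2U-\frac{1-\rho}2U'$ with independent $U,U'\sim\chi_k^2$. Since $\mathbb Ee^{xU}\le e^{k(x+2x^2)}$ for $|x|\le1/4$,
$$\mathbb E\exp\big(\tfrac\eta a|\zeta_I^\top\zeta_{I'}|\big)\le2\exp\big(k\rho\eta/a+2k\eta^2/a^2\big).$$
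Apply (10), take the expectation given $(Z,G_1)$, and then average over $(Z,G_1)$. With the values of $\eta$ and $B$, this gives
$$\mathbb E_0\big[\Lambda_j(S_I)\Lambda_j(S_{I'})\mathbf 1_{\{I,I'\in\mathcal B_j\}}\big]\le2D^{0.002|I\cap I'|+0.003\eta t}. \tag{11}$$

*Step 5: right queries.* Apply Lemma A.4 to $R_{j+1}$ and the restriction of $\nu_j$ to $\mathcal B_j$. For independent uniform $I,I'$, the overlap $|I\cap I'|$ is binomial with parameters $t$ and $1/D$. Together with (11), this yields
$$\begin{aligned}\mathbb P(I\in\mathcal B_j)^2\le\mathbb E_0\,\nu_j(\mathcal B_j)^2&\le8D^{-0.022\eta t}\;\mathbb E\,D^{0.902|I\cap I'|}\\&\le8D^{-0.022\eta t}(1+D^{-0.098})^t\le8D^{-0.02\eta t}\end{aligned}$$
for large $D$. Since $Q+1\le tD$, we obtain
$$\sum_{j=0}^Q\mathbb P(I\in\mathcal B_j)\le3tD^{1-0.01\eta t}\le1/20$$
once $C'$ is large.

If $\langle\hat x,e_I\rangle^2>\frac14\|\hat x\|_2^2$, then $\|R_{Q+1}e_I\|_2^2>\eta$. In that case either the event in (9) occurs or $I\in\mathcal B_j$ for some $j$. The total probability is at most $1/10$. ∎

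### A.3 Proof of Theorem 2.6

The $m$ products $A^\top e_i$ reveal $A$, after which (1) can be solved exactly. It remains to prove the second bound, and we may assume $\sqrt\kappa\le m$.

Let $\eta$ be a small absolute multiple of $\varepsilon$. Chebyshev approximation provides a polynomial $\pi$ of degree at most $C\sqrt\kappa\log(2/\eta)$ with $|1-\lambda\pi(\lambda)|\le\eta$ on $[1,\kappa]$. With $M=(\mathrm{Id},A/\sqrt\beta)$ we have $W=MM^\top$. Hence $\|M^\top\pi(W)r\|_2$ is within a factor $1\pm\eta$ of $\|W^{-1/2}r\|_2$ for every $r$.

Let $S$ be a normalized Gaussian matrix with $C\eta^{-2}s\log(en/s)$ rows. With probability at least $9/10$, it preserves norms within a factor $1\pm\eta$ on all the spaces
$$M^\top\pi(W)\operatorname{range}(A_T,y),\qquad |T|=s.$$
Each row of $SM^\top\pi(W)(A,y)$ costs at most $2\deg\pi+2$ products. With no further products, we find an $s$-sparse $\hat u$ minimizing
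$$\tfrac12\|SM^\top\pi(W)(Au-y)\|_2^2+\Psi(u)$$
over all $s$-sparse $u$. Comparison with $u^\star$ and (2) give $\min_v\mathcal T(\hat u,v)\le(1+C\eta)\mathcal T^\star$.

Put $r=y-A\hat u$ and $\hat v=\beta^{-1}A^\top\tilde\pi(W)r$, where $\tilde\pi$ is chosen like $\pi$ but with accuracy $\sqrt{\eta/\kappa}$. Then $\|A\hat v-r\|_2^2+\beta\|\hat v\|_2^2=r^\top\phi(W)r$, where
$$\phi(\lambda)=\frac1\lambda+\frac{\lambda-1}\lambda\big(1-\lambda\tilde\pi(\lambda)\big)^2\le\frac{1+\eta}\lambda.$$
So $\mathcal T(\hat u,\hat v)\le(1+\varepsilon)\mathcal T^\star$. The last step costs $C\sqrt\kappa\log(2\kappa/\eta)$ products. This is within the stated bound, because $\log\kappa\le2\log n\le2s\log(en/s)$. ∎

### A.4 Proof of Theorem 2.7

We first record a consequence of accelerated gradient descent in a non-Euclidean norm.

**Lemma A.5.** *Let $A$ satisfy conditions 1 and 2 of Definition 2.1. For $b\in\mathbb R^m$ and $\lambda>0$, let*
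$$\Phi(h,v)=\tfrac12\|A(h+v)-b\|_2^2+\lambda\|h\|_1+\tfrac\beta2\|v\|_2^2.$$
*With $2j$ products one can compute $(h,v)$ such that, for all $2s$-sparse $h'$ and all $v'$,*
$$\Phi(h,v)\le\Phi(h',v')+Cj^{-2}\big(\log(en/s)\|h'\|_2^2+L\|v'\|_2^2\big).$$

*Proof.* Define $p\in(1,2]$ by $2-2/p=1/\log(en/s)$, and use the norm given by
$$\|(h,v)\|_\diamond^2=\|h\|_2^2+s^{1-2/p}\|h\|_p^2+L\|v\|_2^2.$$
The RIP implies $\|Ah\|_2\le2(\|h\|_2+\|h\|_1/\sqrt s)$ for all $h$ [18, Proposition 3.5]. Hölder's inequality gives $\|h\|_1^2/s\le e\,s^{1-2/p}\|h\|_p^2$. Hence the gradient of the data term is $C$-Lipschitz with respect to this norm.

The function
$$\varphi(h,v)=\tfrac12\|h\|_2^2+\tfrac1{2(p-1)}s^{1-2/p}\|h\|_p^2+\tfrac L2\|v\|_2^2$$
is $1$-strongly convex in the same norm. Start the accelerated proximal gradient method with the Bregman distance of $\varphi$ at zero. After $j$ gradient evaluations, its value is at most $\Phi(h',v')+C\varphi(h',v')/j^2$ for every $(h',v')$ [22]. Finally, $1/(p-1)\le2\log(en/s)$, and $s^{1-2/p}\|h'\|_p^2\le2\|h'\|_2^2$ for $2s$-sparse $h'$. ∎

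*Proof of Theorem 2.7.* By Cauchy–Schwarz and the RIP,
$$\|y-Au^\star\|_2^2\le2\kappa\mathcal T^\star,\qquad L\|v^\star\|_2^2\le2\kappa\mathcal T^\star,\qquad \|u^\star\|_2^2\le C(\|y\|_2^2+\kappa\mathcal T^\star). \tag{12}$$
Since $\mathcal T^\star\le\frac12\|y\|_2^2$, the claim for $q=1$ follows from Lemma A.5 with $b=y$ and $\lambda=\alpha$.

For the general claim, let $\varepsilon'$ be a small absolute multiple of $\varepsilon$, and put $U=\mathcal T^\star+\varepsilon'\|y\|_2^2/\kappa$.

*Initialization.* For $\delta\le1/10$, iterative hard thresholding on $(A,y)$, started at zero, produces $s$-sparse iterates with
$$\|x^j-u^\star\|_2\le2^{-j}\|u^\star\|_2+4\|y-Au^\star\|_2$$
[10, Theorem 6.18]. By (12), $C\log(2/\varepsilon)$ steps give $x$ with $\|x-u^\star\|_2^2\le C\kappa U$.

Let $u^0$ minimize the separable function $\kappa^{-1}\|u-x\|_2^2+\Psi(u)$. It is $s$-sparse, and comparison with $u^\star$ bounds the minimum by $CU$. Since $\Psi$ is subadditive, the $2s$-sparse vector $h^\star=u^\star-u^0$ satisfies
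$$\|h^\star\|_2^2\le C\kappa U,\qquad \Psi(h^\star)\le CU.$$

*Convex correction.* Put $\lambda=(\alpha/q)^{1/(2-q)}$. By (3),
$$\lambda\|h^\star\|_1\le\Psi(h^\star)^{1-\theta}\|h^\star\|_2^{2\theta}\le C\kappa^\theta U.$$
Apply Lemma A.5 with $b=y-Au^0$ and $j=\lceil\sqrt{\kappa\log(en/s)}\,\rceil$, and compare with $(h^\star,v^\star)$. We obtain $(h,v)$ with $\Phi(h,v)\le C\kappa^\theta U$.

*Rounding.* Keep the entries with $|h_i|\ge\lambda$. Independently replace each other entry by $\lambda\operatorname{sgn}(h_i)$ with probability $|h_i|/\lambda$, and by zero otherwise. The result $\tilde h$ satisfies
$$\mathbb E\tilde h=h,\qquad \operatorname{Var}\tilde h_i\le\lambda|h_i|,\qquad \mathbb E\,\Psi(\tilde h)\le\lambda\|h\|_1.$$
Since $\|Ae_i\|_2^2\le2$, it follows that
$$\mathbb E\,\mathcal T(u^0+\tilde h,v)\le2\Phi(h,v)+\Psi(u^0)\le C\kappa^\theta\mathcal T^\star+C\varepsilon'\|y\|_2^2.$$
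Markov's inequality completes the proof. ∎
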